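# When Can a Graph-Time Convolutional Autoencoder Reconstruct Its Input?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a graph-time convolutional autoencoder (GTConvAE) of unrestricted width and filter order can reproduce its input up to a delay. We consider the bias-free model on the directed time line, with $L$ stages of pure downsampling at rate $r$ and a linear output filter. The activation vanishes at the origin, where it has one-sided slopes with nonzero sum. For $L\ge r+1$, a nondegenerate product graph, and any family of undirected graphs with bounded spectra, we prove that the optimal worst-case relative error is exactly $0$, $R/(R+1)$, or $1$, where $R=r^L$. We also determine which case occurs. The middle value comes from a resonance between two graph frequencies and affects only activations that are differentiable at the origin, such as the identity and tanh. ReLU escapes it: on the Cartesian product with $L\ge3$, one explicit network reconstructs every signal on every graph exactly.

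## 1 Introduction

Autoencoders for network time series are used in denoising and anomaly detection, where a large residual is read as a property of the data. This reading presumes that the architecture does not create the residual itself. The GTConvAE of Sabbaqi, Taormina, Hanjalic and Isufi [1] combines two choices that make this a real concern. Its filters are polynomials in a single parametric product graph [2], so the spatial and temporal shifts are tied together. Its sampling, however, acts on time alone. The decoder must therefore undo a temporal operation without having a purely temporal filter.

Reconstruction is well understood when such filters are available. Classical filter banks use pure delays [3], graph filter banks exploit a folding symmetry of the spectrum [4, 5], and the time-vertex banks in [6] impose a separate condition in each domain. The analyses of the tied model in [1, 2] concern stability and equivariance, although [1] remarks that decoder filters need a sufficient order to interpolate. Sharp reconstruction bounds are known under a different constraint, namely an encoder and a decoder sharing one forward map [7].

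Existing expressivity results suggest that the activation should not matter here. Linear spectral and spectral-temporal graph networks are universal under suitable assumptions [8, 9], and shallow sigmoidal autoencoders reach the PCA error by operating in their linear regime [10]. Separations between activations are known for graph networks [11, 12], but they concern distinguishing graphs or computing nonlinear queries. Our target is only a delayed identity.

We make two contributions. First, we identify an error floor of $R/(R+1)$ that no width, order, depth, or delay can lower when the activation is differentiable at the origin. For nondegenerate product graphs and $L\ge r+1$, we prove that this constant is exact and characterize when it appears. Second, we show that a ReLU decoder can untie space from time by comparing two sampling rates, which removes the floor. A nonlinearity can thus be necessary for this architecture to approximate a linear map.

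Section 2 states the problem, Section 3 gives the results, and Section 4 specializes them to common product graphs. Section 5 concludes, and Appendix A contains the proofs.

## 2 Problem Formulation

### 2.1 Architecture

Signals are square-summable sequences $\mathbf x=(\mathbf x_t)_{t\in\mathbb Z}$ with $\mathbf x_t\in\mathbb R^N$. The temporal graph is the directed line, as in the experiments of [1], with shift $(\mathbf Z\mathbf x)_t=\mathbf x_{t-1}$. For a spatial graph shift operator (GSO) $\mathbf S$, the parametric product graph has GSO

$$\mathbf S_\diamond=a(\mathbf S)+b(\mathbf S)\mathbf Z,\qquad a(\lambda)=s_{00}+s_{01}\lambda,\qquad b(\lambda)=s_{10}+s_{11}\lambda. \tag{1}$$

We call it *weighted Cartesian* if $s_{11}=0$ and $s_{01}s_{10}\neq0$.

**Sampling** has an integer rate $r\ge2$. Downsampling is $(\mathbf D\mathbf x)_t=\mathbf x_{rt}$, and its adjoint $\mathbf U$ upsamples by inserting zeros. With $L$ stages the total rate is $R=r^L$. Keeping the first sample of each block, as in [1], only adds a delay of $R-1$.

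**Filter banks** $\mathbf H_\ell$ and $\mathbf G_\ell$ are finite matrices whose entries are real polynomials in $\mathbf S_\diamond$. Starting from $\mathbf e_0=\mathbf x$, the GTConvAE computes

$$\mathbf e_{\ell}=\sigma(\mathbf D\mathbf H_{\ell-1}\mathbf e_{\ell-1}),\qquad \mathbf u_L=\mathbf e_L,\qquad \mathbf u_{\ell-1}=\sigma(\mathbf U\mathbf G_\ell\mathbf u_\ell),\qquad \hat{\mathbf x}=\mathbf G_0\mathbf u_0, \tag{2}$$

for $1\le\ell\le L$. We call $\mathbf e_L$ the code. The output filter $\mathbf G_0$ fills the zeros left by the last upsampling, and $\mathbf G_0=\mathbf I$ gives the literal layer order of [1]. As in that work, there are no biases.

**Activations** satisfy $\sigma(0)=0$ and have finite one-sided derivatives $\alpha=\sigma'(0^+)$ and $\beta=\sigma'(0^-)$ with $\alpha+\beta\ne0$. We call $\sigma$ *smooth* if $\alpha=\beta$ (identity, tanh, GELU) and *kinked* otherwise (ReLU, leaky ReLU).

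### 2.2 Reconstruction error

Let $\mathcal S$ be a nonempty family of real symmetric GSOs with uniformly bounded norms, and let $\Lambda$ be the closure of the set of their eigenvalues. The family may be a single graph, a set of perturbed graphs, or all normalized Laplacians. For a delay $d\ge0$, a network has error

$$\mathrm{err}=\sup_{\mathbf S\in\mathcal S}\ \sup_{0<\|\mathbf x\|_2\le1}\frac{\|\hat{\mathbf x}-\mathbf Z^d\mathbf x\|_2}{\|\mathbf x\|_2}. \tag{3}$$

With $r$, $L$ and $\{s_{ij}\}$ fixed, let $\mathcal E_\sigma$ be the infimum of (3) over all widths, filter orders, coefficients, and delays. The zero network gives $\mathcal E_\sigma\le1$.

A delay is unavoidable. An impulse at $t=1$ cannot affect the output before $t=R$, so

$$\mathrm{err}\ge1\quad\text{whenever } d<R-1. \tag{4}$$

## 3 Reconstruction Analysis

### 3.1 Resonant product graphs

At graph frequency $\lambda$, the shift (1) multiplies a static signal by $a(\lambda)+b(\lambda)$, and it multiplies the first sample of a signal by $a(\lambda)$. Neither number changes with the sampling rate. If they coincide at two frequencies, no layer of a linear network can set the two responses independently.

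**Definition 1.** *A set of graph frequencies is resonant if it contains $\lambda,\lambda'$ with*

$$a(\lambda')=a(\lambda)+\zeta\, b(\lambda), \tag{5}$$

*where $\zeta=1$ for even $r$ and $\zeta\in\{1,-1\}$ for odd $r$.*

**Definition 2.** *The product graph is nondegenerate if $s_{01}\ne0$ and $s_{11}^{\,r-1}\ne(-s_{01})^{r-1}$.*

Nondegeneracy excludes at most three hyperplanes of parameters. It holds for every weighted Cartesian product, and for the strong product when $r$ is even. It fails for the Kronecker product.

### 3.2 Reconstruction result

**Theorem 1.** *Let the product graph be nondegenerate and let $L\ge r+1$. If $b$ has a zero in $\Lambda$, then $\mathcal E_\sigma=1$. Otherwise,*

$$\mathcal E_\sigma=\begin{cases}\dfrac{R}{R+1} & \text{if $\sigma$ is smooth and $\Lambda$ is resonant,}\\[2mm] 0&\text{in all other cases.}\end{cases} \tag{6}$$

The optimum therefore does not degrade gradually with the coupling. It jumps from zero to nearly the error of outputting nothing. The lower bound needs neither assumption of Theorem 1.

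**Theorem 2.** *If $\sigma$ is smooth and $\Lambda$ is resonant, every GTConvAE has $\mathrm{err}\ge R/(R+1)$, for all $r\ge2$ and $L\ge1$.*

The signals responsible are simple. For $\zeta=1$, a linear network that preserves the mean of static signals at frequency $\lambda$ must answer an impulse at $t=0$ and frequency $\lambda'$ with an immediate copy of $R$ times the amplitude. Smooth nonlinear networks inherit this conflict on inputs of small amplitude.

For a single graph, the equality (5) can be broken by slightly changing $\{s_{ij}\}$. When the spectrum is dense, this helps only at high filter orders.

**Corollary 1.** *Let $J$ be a resonant compact interval of length $|J|>0$. Suppose every point of $J$ is within $\eta|J|$ of $\Lambda\cap J$. Every GTConvAE with a smooth activation and filter orders at most $K$ satisfies*

$$\mathrm{err}\ge\frac R{R+1}\Big(1-2\eta(2L+1)^2K^2\Big). \tag{7}$$

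### 3.3 Exact reconstruction with ReLU

The kinked case of Theorem 1 follows from an explicit construction, which also covers directed and signed graphs.

**Theorem 3.** *Let the product graph be nondegenerate, let $L\ge3$, and let $\psi$ be a nonzero real polynomial. Put $K=R-1+\deg\psi$. There is a ReLU GTConvAE with filter orders at most $K$ and at most $\max\{2K+2,\,4rR\}$ features per layer such that*

$$\hat{\mathbf x}=\psi(\mathbf S)\,b(\mathbf S)^{R-1}\,\mathbf Z^{R-1}\mathbf x \tag{8}$$

*for every real square matrix $\mathbf S$ and every $\mathbf x$.*

*In particular, for a weighted Cartesian product, one ReLU network gives $\hat{\mathbf x}=\mathbf Z^{R-1}\mathbf x$ on all graphs. If $L\ge4$, this is also achieved by a network whose code consists of the positive and negative parts of $R$ linear features.*

The delay $R-1$ is the least possible by (4). In the last statement, the $R$ linear features contain exactly as many samples as the input. On a resonant Cartesian product, a linear encoder can thus retain all the information without redundancy, although no smooth decoder can recover it.

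## 4 Examples

We take the normalized Laplacian, $r=2$ and $L=3$, which are the GSO, rate, and depth of the denoising experiment in [1].

**A single graph.** The standard Cartesian and strong products have $a(\lambda)=\lambda$ and $b(0)=1$, so the pair $(\lambda,\lambda')=(0,1)$ is resonant. A connected graph has both eigenvalues whenever two nonadjacent nodes have identical weighted neighborhoods. Already on the three-node path, the optimal smooth error is $8/9$. On the Cartesian product, a ReLU network of order 7 with at most 64 features per layer has error zero.

**All graphs.** Here $\Lambda=[0,2]$. For $s_{01},s_{10}>0$ and $s_{11}\ge0$, condition (5) reads $s_{01}(\lambda'-\lambda)=s_{10}+s_{11}\lambda$. It has a solution exactly when $s_{10}\le2s_{01}$. Within this range of parameters, smooth networks can therefore reconstruct arbitrarily well across all graphs if and only if $s_{10}>2s_{01}$.

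**Table 1:** The optimal error $\mathcal E_\sigma$ over all normalized Laplacians.

| $(s_{01},s_{10},s_{11})$ | Smooth | Kinked |
|---|---|---|
| Cartesian $(1,1,0)$ | $8/9$ | $0$ |
| Strong $(1,1,1)$ | $8/9$ | $0$ |
| $(1,3,0)$ | $0$ | $0$ |
| $(1,1,-1/2)$ | $1$ | $1$ |

**Large graphs.** For the $N$-cycle and any coupling that is resonant on $[0,2]$, Corollary 1 applies with $\eta=\pi/(2N)$. Smooth networks then have error at least $\frac89(1-49\pi K^2/N)$.

## 5 Conclusion

For nondegenerate product graphs and $L\ge r+1$, the optimal reconstruction error of the GTConvAE is decided by the zeros of $b$, the resonance (5), and the presence of a kink in the activation. These are worst-case statements about representation, and they do not predict the error on a particular dataset. We have not treated biases or max pooling. The exact optimum for degenerate product graphs, or for smooth activations with $L\le r$, also remains open.

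## A Reconstruction proofs

We first reduce the problem to linear and ReLU networks. We then prove the lower bounds, give the ReLU construction, and construct near-optimal linear networks. The sampling identities and alias components below are standard multirate tools [3]. We write $u^+=\max\{u,0\}$.

**Lemma 1.** *Let $\sigma_0(u)=\alpha u^+-\beta(-u)^+$. Replacing $\sigma$ by $\sigma_0$ in a network does not increase its error, and $\mathcal E_\sigma=\mathcal E_{\sigma_0}$. Consequently, $\mathcal E_\sigma=\mathcal E_{\rm id}$ for smooth $\sigma$, and $\mathcal E_\sigma\le\mathcal E_{\rm ReLU}$ for kinked $\sigma$.*

*Proof.* Fix the filters and let $F_\sigma$ be the network map. For $0<\tau\le1$, put $\sigma_\tau(u)=\sigma(\tau u)/\tau$. Then $F_{\sigma_\tau}(\mathbf x)=F_\sigma(\tau\mathbf x)/\tau$. This is again a $\sigma$-network, with its first and last banks rescaled, and its error is at most that of $F_\sigma$.

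As $\tau\to0$, we have $|\sigma_\tau(u)-\sigma_0(u)|\le o(1)|u|$ uniformly on bounded sets. The banks are uniformly bounded over $\mathcal S$, and $\sigma_0$ is Lipschitz. Induction over the layers gives $\|F_{\sigma_\tau}(\mathbf x)-F_{\sigma_0}(\mathbf x)\|_2\le o(1)\|\mathbf x\|_2$, uniformly over $\mathcal S$ and $\|\mathbf x\|_2\le1$. Hence $\mathcal E_\sigma\le\mathrm{err}(F_{\sigma_0})\le\mathrm{err}(F_\sigma)$, which proves the first two claims.

If $\alpha=\beta$, then $\sigma_0$ is a nonzero multiple of the identity. Otherwise, $u^+=(\alpha\sigma_0(u)+\beta\sigma_0(-u))/(\alpha^2-\beta^2)$, and this combination can be absorbed into the next bank. $\square$

Let $\Pi=\mathbf U^L\mathbf D^L$ be the orthogonal projection onto the times divisible by $R$. It commutes with $\mathbf Z^R$ and with $\mathbf S$, and

$$\mathbf Z^d=\sum_{j=0}^{R-1}\mathbf Z^{d-j}\,\Pi\,\mathbf Z^j. \tag{9}$$

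In operator expressions, a function $f(\lambda,z)$ stands for the filter $f(\mathbf S,\mathbf Z)$. Define

$$\phi_\ell(\lambda,z)=a(\lambda)+b(\lambda)z^{r^\ell},\qquad 0\le\ell\le L.$$

**Lemma 2.** *The linear GTConvAEs are exactly the finite sums $W=\sum_i g_i\Pi h_i$, where $g_i,h_i$ are real polynomials in $\phi_0,\dots,\phi_L$. Their error is $\max_{\lambda\in\Lambda}\|W(\lambda)-\mathbf Z^d\|$, where $W(\lambda)$ is the operator on scalar sequences obtained by setting $\mathbf S=\lambda$.*

*Proof.* The identities $\mathbf Uf(\mathbf Z)=f(\mathbf Z^r)\mathbf U$ and $f(\mathbf Z)\mathbf D=\mathbf Df(\mathbf Z^r)$ turn (2) into

$$W=\mathbf G_0(\phi_0)\cdots\mathbf G_L(\phi_L)\,\Pi\,\mathbf H_{L-1}(\phi_{L-1})\cdots\mathbf H_0(\phi_0).$$

Conversely, $\phi_L$ commutes with $\Pi$, so each term with monomials $g_i,h_i$ is realized by one channel. Parallel channels realize sums. The error formula follows by diagonalizing $\mathbf S$ and using continuity in $\lambda$. $\square$

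Both constructions use the polynomial

$$Q(u,v;t)=(u-a(t))^r-b(t)^{r-1}(v-a(t)).$$

It has total degree at most $r$, and substitution gives

$$Q(\phi_\ell,\phi_{\ell+1};\lambda)=0. \tag{10}$$

Its coefficient of $t^r$ is the constant $s_{01}\big(s_{11}^{r-1}-(-s_{01})^{r-1}\big)$, which is nonzero exactly under Definition 2.

### A.1 Lower bounds

**Proof of Theorem 2.** By Lemmas 1 and 2, it suffices to treat $W=\sum_ig_i\Pi h_i$, and by (4) we may assume $d\ge1$. Take $\lambda,\lambda',\zeta$ as in (5). Since $\zeta^r=\zeta$, we have $\phi_\ell(\lambda',0)=\phi_\ell(\lambda,\zeta)$ for every $\ell$. Therefore

$$c:=\sum_ig_i(\lambda',0)h_i(\lambda',0)=\sum_ig_i(\lambda,\zeta)h_i(\lambda,\zeta).$$

Apply $W(\lambda')$ to the unit impulse at $t=0$. At that time the output is $c$ and the target is zero, so $\mathrm{err}\ge|c|$.

Next, let $w_m$ equal $\zeta^t/\sqrt m$ for $0\le t<m$ and zero elsewhere. As $m\to\infty$, we have $\|\mathbf Z^{\pm1}w_m-\zeta w_m\|_2\to0$ and $\langle\Pi w_m,w_m\rangle\to1/R$. Thus

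$$\langle(W(\lambda)-\mathbf Z^d)w_m,w_m\rangle\to c/R-\zeta^d.$$

It follows that $\mathrm{err}\ge1-|c|/R\ge1-\mathrm{err}/R$, which is the claim. $\square$

**Proof of Corollary 1.** Pass to the linear network by Lemma 1. The operator $E(\lambda)=W(\lambda)-\mathbf Z^d$ is a polynomial in $\lambda$ of degree at most $k=(2L+1)K$. Theorem 2, applied to the scalar GSOs in $J$, gives $\mu:=\max_J\|E\|\ge R/(R+1)$.

Markov's inequality states that $\max_J|p'|\le2k^2\max_J|p|/|J|$ for real polynomials of degree at most $k$. Applied to $\langle E(\lambda)x,y\rangle$ for unit vectors $x,y$, it gives $\|E'\|\le2k^2\mu/|J|$ on $J$. At a point of $\Lambda\cap J$ nearest to a maximizer, we get $\|E\|\ge\mu(1-2\eta k^2)$. This proves (7) when its right side is positive, and otherwise (7) is trivial. $\square$

**Zeros of $b$.** Suppose $b$ vanishes in $\Lambda$. Choose unit eigenvectors $\mathbf v_m$ of members of $\mathcal S$ whose eigenvalues satisfy $b(\lambda_m)\to0$. Let the input be $\mathbf v_m$ at $t=1$ and zero elsewhere. Downsampling discards $t=1$, so $\|\mathbf D\mathbf H_0\mathbf x\|_2=O(|b(\lambda_m)|)$. The output of any fixed $\sigma_0$-network then tends to zero. By Lemma 1, $\mathcal E_\sigma=1$.

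### A.2 ReLU construction

A ReLU layer can carry any linear feature $y$ as the pair $(\pm y)^+$, as in [13]. The next lemma applies the minmod operation of numerical analysis [14] to the outputs of one filter at two sampling rates.

**Lemma 3.** *Let $0\le i<r$ and let $\mathbf y$ be a linear combination of code features. Three ReLU decoder layers, each with at most four features and order at most $i$, produce features having $\mathbf U^3a(\mathbf S)^i\mathbf y$ as a linear combination.*

*Proof.* The first layer outputs $(\pm\mathbf U\mathbf y)^+$. Put

$$\mathbf v=\mathbf U\mathbf S_\diamond^i\mathbf U\mathbf y,\qquad \mathbf w=\mathbf S_\diamond^i\mathbf U^2\mathbf y.$$

The second layer outputs $(\pm\mathbf U^2\mathbf y)^+$ and $(\pm\mathbf v)^+$.

The filter $\mathbf S_\diamond^i$ has delays $0,\dots,i$, and its undelayed term is $a(\mathbf S)^i$. The signal $\mathbf v$ is supported on multiples of $r$, whereas $\mathbf w$ is supported on the residues $0,\dots,i$ modulo $r^2$. Since $i<r$, the supports meet only at multiples of $r^2$. There, both signals equal $\mathbf U^2a(\mathbf S)^i\mathbf y$. For either sign,

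$$\big(\pm\mathbf U^2a(\mathbf S)^i\mathbf y\big)^+=\min\{(\pm\mathbf w)^+,(\pm\mathbf v)^+\}=(\pm\mathbf w)^+-\big(\pm\mathbf w-(\pm\mathbf v)^+\big)^+.$$

The third layer computes and upsamples the four terms on the right. $\square$

**Proof of Theorem 3.** Take $d=R-1$ in (9), multiply by $\psi b^{R-1}$, and use $bz=\phi_0-a$. Functions of $\lambda$ commute with $\Pi$, so

$$\psi\, b^{R-1}\mathbf Z^{R-1}=\psi\sum_{j<R}(\phi_0-a)^{R-1-j}\,\Pi\,(\phi_0-a)^j=\sum_{m<R}\phi_0^m\,\Pi\,f_m(\phi_0,\lambda),$$

where each $f_m$ has total degree at most $K$.

Divide $f_m(u,t)$ by $Q(u,v;t)$ in the variable $t$. This does not increase the total degree. As $s_{01}\ne0$, the remainder can be expanded in powers of $a(t)$, and (10) yields

$$f_m(\phi_0,\lambda)=\sum_{i<r}a(\lambda)^i\,p_{im}(\phi_0,\phi_1),\qquad \deg p_{im}\le K. \tag{11}$$

The first encoder layer carries $\mathbf D\mathbf S_\diamond^k\mathbf x$ for $0\le k\le K$. The second forms $\mathbf D^2p_{im}(\phi_0,\phi_1)\mathbf x$. The remaining ones pass these on to give the $rR$ signals $\mathbf y_{im}=\mathbf D^Lp_{im}(\phi_0,\phi_1)\mathbf x$.

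The decoder applies Lemma 3 to each signal and passes the result on, obtaining $\mathbf U^La(\mathbf S)^i\mathbf y_{im}$. The output bank multiplies it by $\mathbf S_\diamond^m$ and sums over $i,m$. All the identities used are polynomial in $\mathbf S$, so (8) holds for every square matrix, with the stated sizes. For a weighted Cartesian product, take $\psi=s_{10}^{1-R}$.

For the last statement, write each $0\le k<R$ in base $r$ with digits $k_\ell$, and put $h_k=\prod_{\ell<L}\phi_\ell^{k_\ell}$. The encoder carries the $R$ features $\mathbf D^Lh_k\mathbf x$. Each $h_k$ has degree $k$ in $z$ and a nonzero constant leading coefficient. Every $z^j$ with $j<R$ is therefore a combination of the $h_k$ over $\mathbb R[\lambda]$.

Now (9) becomes $\mathbf Z^{R-1}=\sum_kg_k\Pi h_k$ with $g_k\in\mathbb R[\lambda,z]=\mathbb R[\phi_0,\lambda]$. Expand each $g_k$ as in (11). The banks $\mathbf G_L,\mathbf G_{L-1},\mathbf G_{L-2}$ supply the factors $a^i$ by Lemma 3. Since $L\ge4$, the banks $\mathbf G_1,\mathbf G_0$ remain available to supply the polynomials in $\phi_1,\phi_0$. $\square$

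### A.3 Linear construction

Assume that the product graph is nondegenerate, $L\ge r+1$, and $b$ has no zero in $\Lambda$. We use the following notation.

- $\mathcal C$ is the algebra of polynomials in $z$ whose coefficients are continuous complex functions on $\Lambda$. Its norm is the maximum modulus on $\Lambda\times\{|z|\le1\}$, which bounds the norm of the corresponding filter.
- $\mathcal P=\mathbb C[\phi_0,\dots,\phi_L]\subset\mathbb C[\lambda,z]$, and $\overline{\mathcal P}$ is the closure of its image in $\mathcal C$.
- $\mathcal L$ is the span of the operators $g\Pi h$ with $g,h\in\mathcal P$, and $\overline{\mathcal L}$ is its closure in the norm $\max_\Lambda\|W(\lambda)\|$.

Complex coefficients are harmless, because averaging $W$ with its conjugate does not increase its distance to $\mathbf Z^d$. By Lemma 2, $\mathcal E_{\rm id}\le\mathrm{dist}(\mathbf Z^d,\mathcal L)$ for every $d$.

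Set $M=R\prod_{0\le i<j\le r}(r^j-r^i)$. We first show that the constraints on $\overline{\mathcal P}$ are confined to $z=0$ and the $M$th roots of unity.

**Lemma 4.** *There is an integer $n\ge1$ with $z^n(z^M-1)\,\mathcal C\subset\overline{\mathcal P}$.*

*Proof.* By (10), the ring $\mathcal B=\mathcal P[\lambda]$ is generated as a $\mathcal P$-module by $1,\lambda,\dots,\lambda^{r-1}$. It contains $\lambda$ and $bz$, so it is dense in $\mathcal C$ by the Weierstrass theorem.

Fix $(\lambda_0,z_0)\in\mathbb C^2$ with $b_0:=b(\lambda_0)\ne0$ and $z_0(z_0^M-1)\ne0$. The $r+1$ numbers $z_\ell=z_0^{r^\ell}$, $0\le\ell\le r$, are distinct. With $\xi_\ell=\phi_\ell(\lambda_0,z_0)$, substitution gives

$$Q(\xi_\ell,\xi_{\ell+1};\lambda_0+b_0y)=b_0^r\,y\,q(z_\ell,y),$$

where $q$ is the polynomial

$$q(u,y)=\frac{(u-s_{01}y)^r-(1+s_{11}y)^{r-1}(u^r-s_{01}y)}{y}.$$

For every $y\in\mathbb C$, the polynomial $q(\cdot,y)$ has degree at most $r$, and its coefficient of $u^{r-1}$ is $-rs_{01}\ne0$. It cannot vanish at all of $z_0,\dots,z_r$. The polynomials $q(z_\ell,\cdot)$ thus have no common root, and Bézout's identity gives polynomials $c_\ell$ with

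$$\lambda-\lambda_0=\sum_{\ell=0}^r c_\ell(\lambda)\,Q(\xi_\ell,\xi_{\ell+1};\lambda).$$

Let $\mathfrak m$ be the ideal of $\mathcal P$ generated by the $\phi_\ell-\xi_\ell$. Since $L\ge r+1$, subtracting (10) from each factor $Q$ shows that $\lambda-\lambda_0\in\mathfrak m\mathcal B$. Hence $\mathcal B=\mathcal P+\mathfrak m\mathcal B$.

Nakayama's lemma [15, Cor. 2.5] states that a finitely generated module $\mathcal N$ with $\mathfrak m\mathcal N=\mathcal N$ is annihilated by some $f\equiv1\pmod{\mathfrak m}$. For $\mathcal N=\mathcal B/\mathcal P$, we obtain $f(\lambda_0,z_0)=1$ and $f\mathcal B\subset\mathcal P$. By density, $f\mathcal C\subset\overline{\mathcal P}$.

The set $\{f\in\mathbb C[\lambda,z]:f\mathcal C\subset\overline{\mathcal P}\}$ is an ideal, and we have shown that $bz(z^M-1)$ vanishes at all its common zeros. By Hilbert's Nullstellensatz, it contains $(bz(z^M-1))^n$ for some $n\ge1$. As $b$ is invertible in $\mathcal C$, we get $z^n(z^M-1)^n\mathcal C\subset\overline{\mathcal P}$.

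To lower the second exponent, take $f\in z^n(z^M-1)\mathcal C$ and put $w_k=((1+z^M)/2)^k$. Then $f(1-w_k)^n\in z^n(z^M-1)^n\mathcal C$. These functions converge to $f$, because $|w_k|\le1$ and $(z^M-1)w_k\to0$ uniformly on the closed unit disc. $\square$

For $f\in\mathcal C$, let $|f|_*$ be the largest modulus, over $\lambda\in\Lambda$, of its first $n+R$ coefficients in $z$ and of its values at the $M$th roots of unity. For an expression $W=\sum_ig_i\Pi h_i$ with $g_i,h_i\in\mathcal C$, define the *alias components*

$$W_\omega(\lambda,z)=\sum_ig_i(\lambda,z)\,h_i(\lambda,\omega z),\qquad \omega^R=1.$$

**Lemma 5.** *There is a constant $C$, independent of $W$, with $\mathrm{dist}(W,\mathcal L)\le C\max_\omega|W_\omega|_*$.*

*Proof.* Put $\delta=\max_\omega|W_\omega|_*$. Moving powers of $z^R$ and functions of $\lambda$ across $\Pi$ changes neither $W$ nor its alias components. We may thus write $W=\sum_{j<R}f_j\Pi z^j$, and then

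$$z^jf_j=R^{-1}\sum_\omega\omega^{-j}W_\omega.$$

The first $n$ coefficients of $f_j$ and its values at the $M$th roots of unity therefore have modulus at most $\delta$. The remainder of $f_j$ modulo $z^n(z^M-1)$ is a fixed linear function of these numbers, so it has norm $O(\delta)$.

It remains to show that $f\Pi z^j\in\overline{\mathcal L}$ for $f\in z^n(z^M-1)\mathcal C$. Expand $z^j=b^{-j}(\phi_0-a)^j=\sum_kc_k(\lambda)\phi_0^k$. Then $f\Pi z^j=\sum_k(fc_k)\Pi\phi_0^k$, and $fc_k\in\overline{\mathcal P}$ by Lemma 4. $\square$

**Alias cancellation.** Fix a multiple $d$ of $4M$ with $d\ge n+R$. Consider the compact set

$$\Gamma=\{b(\lambda)(\zeta-\zeta'):\ \lambda\in\Lambda,\ \zeta^M=\zeta'^M=1,\ \zeta\ne\zeta'\}.$$

Since $(\zeta-\zeta')^2=-|\zeta-\zeta'|^2\zeta\zeta'$, the function $u^d$ is positive on $\Gamma$. Let $\nu$ be its maximum there and put $\kappa_k(u)=(1-u^d/\nu)^k$. Then $\kappa_k\equiv1\pmod{u^d}$, and $\kappa_k\to0$ uniformly on $\Gamma$.

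We claim that, for every polynomial $\theta$ with $\theta(0)=1$ and $\theta(1)=0$,

$$W^\theta:=R^{-1}\mathbf Z^d+\theta(\mathbf Z^d)\,\Pi\ \in\ \overline{\mathcal L}. \tag{12}$$

Expand $\kappa_k(u-v)=\sum_{i,j}c_{ij}u^iv^j$ and set $V^k=\sum_{i,j}c_{ij}\phi_0^i\Pi\phi_0^j\in\mathcal L$. Writing $\mathbf Z^d$ as in (9), the alias components are

$$V^k_\omega=\kappa_k\big(b(\lambda)(1-\omega)z\big),\qquad W^\theta_\omega=z^d\,\mathbb 1[\omega=1]+\theta(z^d).$$

Both are congruent to $1$ modulo $z^d$. At the $M$th roots of unity, the second equals $\mathbb 1[\omega=1]$, and the first converges uniformly to this value because $R$ divides $M$. Lemma 5, applied to $W^\theta-V^k$, proves (12).

**Matching the floor.** Let $\epsilon>0$. There is a polynomial $\chi$ with $\chi(0)=1$, $\chi(1)=-1$, and $|\chi|\le1+\epsilon$ on the closed unit disc. Indeed, for $0<\rho<1$, the function $(\rho-u)/(1-\rho u)$ has modulus at most one there and takes the values $\rho$ and $-1$ at $0$ and $1$. Take $\rho$ close to one, truncate the Taylor series, and correct the two values by a small affine term.

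With $\theta(u)=\chi(u)+u$ in (12),

$$\frac R{R+1}W^\theta-\mathbf Z^d=\frac R{R+1}\Big(\chi(\mathbf Z^d)\,\Pi-\mathbf Z^d(\mathbf I-\Pi)\Big).$$

The orthogonal projection $\Pi$ commutes with $\mathbf Z^d$, so the operator in parentheses has norm at most $1+\epsilon$. Therefore

$$\mathcal E_{\rm id}\le\frac R{R+1}. \tag{13}$$

**The nonresonant case.** Suppose that $\Lambda$ is not resonant, and let

$$E_0=a(\Lambda),\qquad E_1=\{a(\lambda)+\zeta b(\lambda):\lambda\in\Lambda,\ \zeta^{r-1}=1\}.$$

These compact sets are disjoint. For real $\zeta$ this is nonresonance, and for nonreal $\zeta$ it follows from $b\ne0$ on $\Lambda$.

Their union lies in finitely many line segments. The segments can be taken to start from the common point $a(-s_{10}/s_{11})$ if $s_{11}\ne0$, and to be disjoint and horizontal if $s_{11}=0$. Such a union of segments has a connected dense complement, so the complement of $E_0\cup E_1$ is connected.

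Runge's theorem states that a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. It gives a polynomial mapping a neighborhood of $E_0$ into $\{|u-1|\le1/4\}$ and mapping $E_1$ into $\{|u|\le1/4\}$. Apply the theorem again to these two discs and compose. We obtain polynomials $\gamma_m$ converging uniformly to $1$ on a fixed neighborhood of $E_0$ and to $0$ on $E_1$.

Consider $f=\gamma_m(\phi_0)\,\kappa_k(\phi_1-\phi_0)\in\mathcal P$. The following statements hold uniformly over $\Lambda$.

- The second factor is congruent to $1$ modulo $z^d$. By Cauchy's estimates, the first $n+R$ coefficients of $f$ tend to those of the constant $1$ as $m\to\infty$, independently of $k$.
- At an $M$th root of unity with $\zeta^r=\zeta$, the value is $\gamma_m(a+\zeta b)$. It tends to zero as $m\to\infty$, independently of $k$.
- At every other $M$th root of unity, $\phi_1-\phi_0\in\Gamma$. The value tends to zero as $k\to\infty$ with $m$ fixed.

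Choosing first $m$ and then $k$ makes $|f-(1-z^d)|_*$ arbitrarily small. Since $f\Pi\in\mathcal L$, Lemma 5 gives $(\mathbf I-\mathbf Z^d)\Pi\in\overline{\mathcal L}$. Subtracting this from (12) with $\theta(u)=1-u$ gives $\mathbf Z^d\in\overline{\mathcal L}$. Hence $\mathcal E_{\rm id}=0$.

**Proof of Theorem 1.** Section A.1 settles the case where $b$ vanishes in $\Lambda$, so assume it does not. For smooth $\sigma$, Lemma 1 gives $\mathcal E_\sigma=\mathcal E_{\rm id}$. This equals $R/(R+1)$ under resonance by Theorem 2 and (13), and it equals zero otherwise by the preceding paragraph.

For kinked $\sigma$, we have $L\ge r+1\ge3$. Choose polynomials $\psi$ converging uniformly to $b^{1-R}$ on $\Lambda$. Theorem 3 gives $\mathcal E_{\rm ReLU}=0$, and Lemma 1 gives $\mathcal E_\sigma=0$. $\square$
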